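# GRADIENT BOOSTING WITHOUT EXHAUSTIVE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Cadre proved that gradient boosting minimizes a smooth convex risk over the span of the weak learners, provided every iteration finds the best learner of the whole class. We show that this search is unnecessary. It suffices to choose from a random menu of learners, possibly of size one, drawn independently at each iteration from a fixed distribution. The risk then converges almost surely to its infimum, in infinite dimension, without strong convexity or a weak learning condition. A vanishing smoothing extends the result to the hinge, absolute, and quantile losses. For least squares and menus of bounded dimension, stationarity may replace independence, whereas this fails for a squared hinge loss. As an application, one-pass boosting with trees of fixed depth, grown by any heuristic on batches of fixed size, is strongly universally consistent once a small fraction of the trees is drawn at random.

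## 1 Introduction

Boosting began with the classification algorithm of Freund and Schapire (1997). Breiman (1999), Mason et al. (2000), and Friedman (2001) recast it as a descent method in a function space, in which each step adds a simple predictor well aligned with the negative gradient of the risk. Systems such as XGBoost (Chen and Guestrin, 2016) are built on this description.

Biau and Cadre (2017) proved that the method reaches the infimum of the risk over the span of an arbitrary class of weak learners. Their Theorem 3.1 concerns the algorithm of Mason et al., and their Theorem 3.2 treats Friedman's algorithm under strong convexity. Both require the risk to have a Lipschitz gradient, and both require an exact optimization over the entire class at every iteration. Implementations do not carry out this optimization. They inspect a few candidates, typically determined by a subsample of the observations or of the variables (Friedman, 2002).

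The existing theory covers only part of this gap. Zhang and Yu (2005) allow summable errors in the search. The weak greedy algorithms of Temlyakov (2000, 2012) must achieve a prescribed fraction of the best correlation in the whole class. Lu and Mazumder (2020) analyze randomized selection from a finite class. The results of Grubb and Bagnell (2011), which include nonsmooth losses, and those of Zozoulenko et al. (2026) on Newton boosting assume that the weak learners have a uniform edge. A bounded number of random candidates from an infinite class meets none of these conditions in general.

The closest results in infinite dimension concern least squares. Kwapień and Mycielski (2001) prove almost sure convergence with a single i.i.d. direction per step, and Huang and Chen (2008) study the best of several random neurons. Dombry and Duchamps (2024) obtain weak convergence for a continuous-time limit of boosting with softmax trees. For general losses, Dai et al. (2014) use random features, but these are not selected according to the gradient.

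Our objective is to remove the exhaustive search from the theorem of Biau and Cadre. Section 2 introduces boosting with random menus. Section 3 proves almost sure convergence for i.i.d. menus, a result that contains both of their convergence theorems and also covers nonsmooth risks. We then show that neither independence nor identical distribution can simply be dropped, although independence is superfluous for least squares with menus of bounded dimension. In Section 4, expectations are replaced by averages over batches of fixed size, which gives a consistency theorem for adaptively grown trees. To our knowledge these results are new.

The deterministic core of our main argument is due to Jones (1987), in the form based on Hardy's inequality given by Temlyakov (2000). We apply it to the predictable part of the iterates, in a seminorm determined by the law of the menu. Smoothing a loss by a random perturbation is a standard device (e.g., Duchi et al., 2012). Like those of Biau and Cadre, our theorems are asymptotic, and we claim no rate.

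## 2 Gradient boosting with random menus

### 2.1 Mathematical context

Let $(X,Y)$ take values in $\mathbb R^d\times\mathscr Y$, with $\mathscr Y\subset\mathbb R$. Its law may be a population distribution or an empirical measure. We write $H=L^2(\mu_X)$, a separable Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The loss $\psi:\mathbb R\times\mathscr Y\to\mathbb R_+$ is convex in its first argument, $\xi(\cdot,y)$ is a measurable choice of subgradient, and the risk is
$$C(F)=\mathbb E\psi(F(X),Y).$$
The first three assumptions below are those of Biau and Cadre.

**$\mathbf A_1$** We have $\mathbb E\psi(0,Y)<\infty$, and the maps $G\mapsto\mathbb E|\partial_x^{\pm}\psi(G(X),Y)|^2$ are locally bounded on $H$.

**$\mathbf A_2$** For some $\alpha>0$, all the functions $\psi(\cdot,y)$ are $\alpha$-strongly convex.

**$\mathbf A_3$** For all $x_1,x_2$, $\ |\mathbb E(\xi(x_1,Y)-\xi(x_2,Y)\mid X)|\le L|x_1-x_2|$.

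**$\mathbf B$** For all $x_1,x_2,y$, $\ |\xi(x_1,y)-\xi(x_2,y)|\le L(1+|x_1-x_2|)$.

Here $L$ is a positive constant. Assumption $\mathbf A_1$ is in force throughout, and makes $C$ finite and continuous. Assumption $\mathbf B$ allows the subgradient to jump. To deal with jumps, let $U$ be uniform on $[-1,1]$ and independent of $(X,Y)$, and set
$$C_h(F)=\mathbb E\psi(F(X)+hU,Y),\qquad \nabla C_h(F)(X)=\mathbb E\big(\xi(F(X)+hU,Y)\mid X\big).$$
For $h>0$, this replaces $\xi(x,y)$ by the quotient $(\psi(x+h,y)-\psi(x-h,y))/(2h)$. We always work in one of two regimes.

- **Smooth regime.** Assumption $\mathbf A_3$ holds, $h_t=0$, and $L_t=L$.
- **Nonsmooth regime.** Assumption $\mathbf B$ holds, $(h_t)_t$ is a deterministic sequence in $(0,1]$ with $h_t\downarrow0$, and $L_t=2L/h_t$.

A *menu* $\mathscr M$ is the closure of $\{\pm\varphi_i:i\ge1\}$, where $(\varphi_i)_i$ is a random sequence in the unit ball of $H$, repetitions allowed. Distributional statements about menus refer to these sequences. For $v\in H$, put
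$$g(v,\mathscr M)=\sup_{f\in\mathscr M}|\langle v,f\rangle|,\qquad N(v)=\big(\mathbb E\,g(v,\mathscr M)^2\big)^{1/2},\qquad V=\{v:N(v)=0\}^{\perp}.$$
The function $N$ is a continuous seminorm. By separability, $V$ is the smallest closed subspace that contains $\mathscr M$ almost surely. The problem is to minimize $C$ over $V$.

### 2.2 Some examples

- If $\mathscr M$ is the closure of a fixed symmetric class $\mathscr F$, then $V=\overline{\mathrm{lin}(\mathscr F)}$. This is the setting of Biau and Cadre.

- If $\mathscr M$ consists of $K$ independent draws from a distribution with support $\overline{\mathscr F}$, together with their opposites, then again $V=\overline{\mathrm{lin}(\mathscr F)}$.

- The best element of such a menu need not achieve a fixed fraction of the best correlation in $\mathscr F$, even on average. Take $X$ uniform on $[0,1]$ and stumps $\mathrm{sgn}(a-\cdot)$ with uniform thresholds $a$. If $v$ has mean zero and is supported by an interval of length $\delta$, only thresholds in that interval contribute. Hence $N(v)\le\sqrt{K\delta}\,\sup_{f\in\mathscr F}|\langle v,f\rangle|$.

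- Assumption $\mathbf B$ holds for losses that are Lipschitz or have a Lipschitz derivative, uniformly in $y$, and for sums of such losses. It thus covers the squared, logistic, Huber, absolute, quantile, and hinge losses. In contrast, $\mathbf A_3$ never holds for the hinge loss, nor for the absolute loss under an empirical measure.

### 2.3 The algorithm

Let $(\mathscr G_t)_t$ be a filtration to which the iterates are adapted, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathscr G_t)$.

> **Gradient Boosting Algorithm 1**
>
> 1. Fix $F_0\in V$. For $t=0,1,\dots$, repeat the following steps.
> 2. Let $u_t=\nabla C_{h_t}(F_t)$, and choose a $\mathscr G_t$-measurable learning rate $\nu_t\ge0$.
> 3. Draw a menu $\mathscr M_t$, distributed as $\mathscr M$ and independent of $\mathscr G_t$.
> 4. Select $f_{t+1}\in\mathscr M_t$ and set $F_{t+1}=F_t-\nu_t\langle u_t,f_{t+1}\rangle f_{t+1}$.

The selection may be randomized and may depend on the whole past. We only ask that
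$$\mathbb E_t\langle u_t,f_{t+1}\rangle^2\ge\tau_t^2N(u_t)^2\tag{1}$$
for some numbers $\tau_t\in[0,1]$. Taking the best element of the menu gives $\tau_t=1$. If the menu has at most $K$ elements up to sign, one may use any rule, provided it is replaced with probability $\varepsilon_t$ by a uniform choice. This gives $\tau_t^2=\varepsilon_t/K$.

## 3 Convergence of the algorithm

### 3.1 Independent menus

Put $\Lambda_t=1+\nu_0+\dots+\nu_t$. Our main result is the following.

**Theorem 3.1.** *In either regime, let $(F_t)_t$ be defined by Algorithm 1. Assume that (1) holds and that $\nu_tL_t\le2-\delta$ for a constant $\delta>0$. Then, almost surely on the event*
$$\sum_{t\ge0}\frac{\tau_t\nu_t}{\Lambda_t}=\infty,\tag{2}$$
*we have*
$$\lim_{t\to\infty}C(F_t)=\inf_{F\in V}C(F).$$

When $\inf_t\tau_t>0$, condition (2) is equivalent to $\sum_t\nu_t=\infty$, by the Abel–Dini theorem. In particular, under $\mathbf A_1$ and $\mathbf A_3$, boosting with the best of $K$ random candidates converges for every $K\ge1$ and every constant rate $\nu\in(0,2/L)$. One-dimensional least squares shows that $\nu=2/L$ must be excluded. For a constant rate, (2) reads $\sum_t\tau_t/t=\infty$. Among nonincreasing sequences $(\tau_t)_t$, this is already necessary for convergence with all deterministic classes in least squares (Livshitz and Temlyakov, 2001).

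**Remark 3.1.** The theorems of Biau and Cadre correspond to a deterministic menu and $\tau_t=1$. In their Theorem 3.1, the step has length $w_{t+1}=\min(w_t,g_t/(2L))$, where $g_t=N(u_t)$. This is Algorithm 1 with $\nu_t=\min(w_t/g_t,1/(2L))$, understood as $1/(2L)$ if $g_t=0$. Either $\nu_t=1/(2L)$ infinitely often, or $w_t$ is eventually a positive constant. Since $(g_t)_t$ is bounded by (4) and (8) below, $\sum_t\nu_t=\infty$ in both cases.

Their Theorem 3.2 is obtained by taking as menu the closure of the unit vectors in their cone of learners, with a constant rate. In this deterministic smooth case, removing $\mathbf A_2$ and enlarging the range of $\nu$ requires little beyond the argument of Temlyakov (2012).

The proof rests on a lemma that will serve again in Section 4.

**Lemma 3.1.** *Let $N$ be any continuous seminorm on $H$, and let $V=\{N=0\}^\perp$. Let $(F_t)_t$ be an adapted sequence in $V$, and put $D_{t+1}=F_{t+1}-F_t$, $u_t=\nabla C_{h_t}(F_t)$, and $R_t=C_{h_t}(F_t)$. Suppose that nonnegative random variables $\nu_t,\tau_t,\gamma_t$ satisfy the following conditions.*

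*(i) $\sum_t\mathbb E\|D_{t+1}\|^2<\infty$ and, almost surely, $\sum_t\nu_t\gamma_t^2<\infty$ and $R_t$ has a finite limit.*

*(ii) For each $t$ and each $v\in H$, $\ |\langle v,\mathbb E_tD_{t+1}\rangle|\le\nu_t\gamma_tN(v)$ almost surely.*

*(iii) For each $t$, $\ \gamma_t\ge\tau_tN(u_t)$ almost surely.*

*Then $C(F_t)\to\inf_VC$ almost surely on the event (2).*

*Proof.* Write $F_t=F_0+A_t+Z_t$, where $A_t=\sum_{k<t}\mathbb E_kD_{k+1}$. By (i), $(Z_t)_t$ is a $V$-valued martingale bounded in mean square. It therefore converges almost surely in norm to some $Z_\infty\in V$.

By separability and continuity, (ii) holds outside a single null set for all $t$ and all $v$ simultaneously. Fix an outcome in (2) at which all these almost sure properties hold, and set $b_t=1+\sum_{k\le t}\nu_k\gamma_k$. Taking $v=u_t$ in (ii) at each time $k<t$ gives
$$|\langle u_t,A_t\rangle|\le b_tN(u_t).\tag{3}$$

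The weighted Hardy inequality (Hardy et al., 1952, Chapter IX) states that, for nonnegative weights $\lambda_k$ with positive first term,
$$\sum_t\lambda_t\bigg(\frac{\sum_{k\le t}\lambda_kx_k}{\sum_{k\le t}\lambda_k}\bigg)^2\le4\sum_t\lambda_tx_t^2.$$
With weights $(1,\nu_0,\nu_1,\dots)$ and values $(1,\gamma_0,\gamma_1,\dots)$, it yields $\sum_t\nu_t(b_t/\Lambda_t)^2<\infty$. Thus, by (iii) and the Cauchy–Schwarz inequality,
$$\sum_t\frac{\tau_t\nu_t}{\Lambda_t}\,b_tN(u_t)\le\sum_t\nu_t\gamma_t\frac{b_t}{\Lambda_t}<\infty.$$
In view of (2), there is a subsequence $(t')$ along which $b_{t'}N(u_{t'})\to0$. Since $b_t\ge1$, we also have $N(u_{t'})\to0$.

The sequence $(u_t)_t$ is bounded, by (i) and Lemma 5.1. Being convex and continuous, $N$ is weakly lower semicontinuous. Every weak cluster point of $(u_{t'})$ therefore lies in $\{N=0\}=V^\perp$, so that $\langle u_{t'},G\rangle\to0$ for every $G\in V$. Now, for $G\in V$,
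$$\langle u_{t'},F_{t'}-G\rangle=\langle u_{t'},A_{t'}\rangle+\langle u_{t'},Z_{t'}-Z_\infty\rangle+\langle u_{t'},F_0+Z_\infty-G\rangle.$$
The first term tends to zero by (3), the second because $(u_t)_t$ is bounded, and the third because $F_0+Z_\infty-G\in V$. By Lemma 5.1,
$$\inf_VC\le C(F_t)\le R_t\le C(G)+Lh_t+\langle u_t,F_t-G\rangle.$$
Passing to the limit along $(t')$ gives $\lim_tR_t\le C(G)$. Since $G\in V$ is arbitrary, the result follows. ∎

*Proof of Theorem 3.1.* Let $a_t=\langle u_t,f_{t+1}\rangle$ and $\gamma_t^2=\mathbb E_ta_t^2$. Since $\|f_{t+1}\|\le1$, Lemma 5.1 gives
$$R_{t+1}\le C_{h_t}(F_{t+1})\le R_t-\nu_t\Big(1-\frac{\nu_tL_t}2\Big)a_t^2\le R_t-\frac\delta2\nu_ta_t^2.\tag{4}$$
Hence $R_t$ converges and $\sum_t\nu_ta_t^2\le2R_0/\delta$. As $\nu_t$ is $\mathscr G_t$-measurable, $\mathbb E\sum_t\nu_t\gamma_t^2\le2R_0/\delta$. Moreover, $\|D_{t+1}\|^2\le(2/L)\nu_ta_t^2$. This proves (i).

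Because $f_{t+1}\in\mathscr M_t$ and $\mathscr M_t$ is independent of $\mathscr G_t$,
$$|\langle v,\mathbb E_tD_{t+1}\rangle|\le\nu_t\mathbb E_t\big(|a_t|\,g(v,\mathscr M_t)\big)\le\nu_t\gamma_tN(v),$$
which is (ii). Condition (iii) is (1), and $F_t\in V$ almost surely. Lemma 3.1 applies. ∎

With strong convexity, the iterates themselves converge. Neither differentiability nor the equality $V=H$ is needed.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1 and $\mathbf A_2$, let $\bar F$ be the minimizer of $C$ over $V$. Then $\|F_t-\bar F\|\to0$ almost surely on the event (2).*

*Proof.* Strong convexity and the inequality $C((F_t+\bar F)/2)\ge C(\bar F)$ give $\frac\alpha4\|F_t-\bar F\|^2\le C(F_t)-C(\bar F)$. ∎

**Remark 3.2.** One might expect that offering an additional candidate can only help. This is false if the law of the menu then varies with time. Take $\psi(x,y)=(y-x)^2/2$, $Y=0$, $\nu_t=1$, an orthonormal sequence $(e_j)_{j\ge0}$, and $F_0=e_1$. Let the random candidate be $e_j$ with probability $8^{-j}$ for $j\ge1$, and $e_0$ otherwise. With this candidate alone, $F_t\to0$.

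Now divide time into phases $j=1,2,\dots$ of length $2^j$. At step $i$ of phase $j$, offer the second candidate $\sin(i\eta_j)e_j-\cos(i\eta_j)e_{j+1}$, where $\eta_j=\pi/2^{j+1}$, and select the better of the two. With probability at least $1-\sum_j2^j(8^{-j}+8^{-j-1})=5/8$, the random candidate avoids $e_j$ and $e_{j+1}$ during phase $j$, for every $j$. On that event, each step of phase $j$ rotates $F_t$ by the angle $\eta_j$ and multiplies its norm by $\cos\eta_j$. Thus
$$\|F_t\|\to\prod_{j\ge1}(\cos\eta_j)^{2^j}>0.$$
Such slow rotations are a classical tool in the study of products of projections (see, e.g., Kopecká and Paszkiewicz, 2017).

### 3.2 Dependent menus

We now keep a common law and give up independence. Stationary sequences of menus arise when candidates come from a Markov chain in equilibrium, or from a cyclic schedule with a random start. The martingale argument is no longer available, and the answer turns out to depend on the loss.

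**Theorem 3.2.** *Let $\psi(x,y)=(y-x)^2/2$ and $\mathbb EY^2<\infty$. Let $(\mathscr M_t)_{t\ge0}$ be a strictly stationary sequence of menus, each spanning a space of dimension at most $K$, and let $W$ be the closed span of their union. Run Algorithm 1 with these menus, $F_0=0$, $h_t=0$, and a constant rate $\nu\in(0,2)$. Assume that*
$$|\langle u_t,f_{t+1}\rangle|\ge\tau\,g(u_t,\mathscr M_t)$$
*for a constant $\tau>0$. Then, almost surely, $F_t$ converges in norm to the minimizer of $C$ over $W$.*

We first treat a linear iteration, by a trace argument in the spirit of the mass transport principle.

**Lemma 3.2.** *Let $(S_t)_{t\ge0}$ be a strictly stationary sequence of positive self-adjoint operators on $H$ with trace at most $1$, and let $W$ be the closed span of their ranges. Put $\Pi_{s,t}=(I-S_{t-1})\cdots(I-S_s)$. Almost surely, $\Pi_{s,t}w\to0$ as $t\to\infty$, for all $s\ge0$ and all $w\in W$.*

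*Proof.* The positive contractions $\Pi_{s,t}^*\Pi_{s,t}$ decrease with $t$, and so have a strong limit $Q_s$. We have $Q_s=(I-S_s)Q_{s+1}(I-S_s)$. The operator
$$\Delta=Q_{s+1}-Q_s=S_sQ_{s+1}+Q_{s+1}S_s-S_sQ_{s+1}S_s$$
therefore has trace norm at most $3$. Let $(e_i)_i$ be a fixed orthonormal basis. Stationarity gives $\mathbb E\langle\Delta e_i,e_i\rangle=0$ for each $i$. Since $\sum_i|\langle\Delta e_i,e_i\rangle|\le3$, Fubini's theorem shows that $\mathbb E\operatorname{tr}\Delta=0$. On the other hand,
$$\operatorname{tr}\Delta=\operatorname{tr}\big(Q_{s+1}(2S_s-S_s^2)\big)\ge\operatorname{tr}(Q_{s+1}S_s)=\|Q_{s+1}^{1/2}S_s^{1/2}\|_{\mathrm{HS}}^2.$$
Thus $Q_{s+1}S_s=S_sQ_{s+1}=0$ almost surely, and consequently $\Delta=0$. All the $Q_s$ are then equal to a single operator $Q$, which satisfies $QS_t=0$ for every $t$. For $w\in W$, we obtain $\|\Pi_{s,t}w\|^2\to\langle Qw,w\rangle=0$. ∎

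*Proof of Theorem 3.2.* Let $r\le K$ be the dimension of the span of $\mathscr M_t$. Among the $r$-tuples from the sequence defining $\mathscr M_t$, take the first, in a fixed enumeration, whose parallelepiped has at least half the supremal volume. Pad it with zeros to obtain $(\phi_1,\dots,\phi_K)$. By Cramer's rule, each element of $\mathscr M_t$ is a combination of the $\phi_i$ with coefficients in $[-2,2]$.

Define $\Phi_t:\mathbb R^K\to H$ by $\Phi_tz=K^{-1/2}\sum_iz_i\phi_i$, and let $S_t=\Phi_t\Phi_t^*$. These operators satisfy the assumptions of Lemma 3.2, with the same space $W$. In addition, $|\Phi_t^*v|\le g(v,\mathscr M_t)$ for all $v$, and $f_{t+1}=\Phi_tz_t$ for some $z_t$ with $|z_t|\le2K$.

The minimizer $\bar F$ is the projection of $\mathbb E(Y\mid X=\cdot)$ on $W$. Hence $r_t=F_t-\bar F$ is the projection of $u_t$ on $W$. With $a_t=\langle r_t,f_{t+1}\rangle$, we have $\|r_{t+1}\|^2\le\|r_t\|^2-\nu(2-\nu)a_t^2$, so that $\sum_ta_t^2<\infty$. Write
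$$r_{t+1}=(I-S_t)r_t+\Phi_ty_t,\qquad y_t=\Phi_t^*r_t-\nu a_tz_t.$$
Then $|y_t|\le(\tau^{-1}+4K)|a_t|$, and $\sum_t|y_t|^2<\infty$.

The map $(v,y)\mapsto(I-S_t)v+\Phi_ty$ is a contraction from $H\oplus\mathbb R^K$ to $H$, because $(I-S_t)^2+S_t\le I$. By induction on $t\ge s$,
$$\|r_t-\Pi_{s,t}r_s\|^2\le\sum_{k=s}^{t-1}|y_k|^2.$$
Lemma 3.2 now gives $\limsup_t\|r_t\|^2\le\sum_{k\ge s}|y_k|^2$. It remains to let $s\to\infty$. ∎

The next result shows that independence cannot be replaced by stationarity in Theorem 3.1, even when the menu leaves no choice.

**Proposition 3.1.** *Let $X$ be uniform on $[0,1]$, $Y=0$, and $\psi(x,y)=(x-y)_+^2/2$, so that $\mathbf A_1$ and $\mathbf A_3$ hold with $L=1$. For every $\nu\in(0,2)$, there exist menus $\mathscr M_t=\{\pm\varphi_t\}$, driven by a stationary irreducible Markov chain, and $F_0\in V$, such that the iterates with $h_t=0$ and $\nu_t=\nu$ satisfy*
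$$\lim_{t\to\infty}C(F_t)>0=\min_VC$$
*with positive probability.*

*Proof.* Let $e_j,e_j'$, $j\ge1$, be the normalized indicators of disjoint intervals. On their span, $C$ is half the sum of the squared positive parts of the coordinates, and the gradient is the vector of these positive parts.

Consider a set $I$ of one or two of these basis vectors, called sources, and another basis vector $e$, called the target. Put
$$f_\theta=\frac1{\sqrt2}\Big(\sin\theta\sum_{v\in I}v-\cos\theta\;e\Big),$$
so that $\|f_\theta\|\le1$. With $\eta=\pi/(2n)$, a *sweep of order $n$* uses each of $f_\eta,f_{2\eta},\dots,f_{n\eta}$ in turn for $n^3$ consecutive steps, and then uses $f_{(n+1)\eta}$ once. Its effect is described in Lemma 5.2, from which we take the constants $c$ and $n_0$.

Choose an integer $n_1\ge\max(n_0,4c)$, and set $n_j=n_1j^2$ and $\delta_j=c/n_j\le1/4$. *Block $j$* consists of a sweep of order $n_j$ from $\{e_j,e_{j+1}\}$ to $e_j'$, followed by a sweep of order $n_j$ from $\{e_j'\}$ to $e_{j+1}$.

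Say that $F$ is *at level $j$ with mass $\rho>0$* if:

- its coordinate on $e_j$ is $\rho$, and all its other coordinates are nonpositive;
- its coordinates on $e_i'$, $i\ge j$, and on $e_i$, $i>j$, vanish;
- its coordinate on $e_{j-1}'$ is at least $-2\rho$, when $j\ge2$.

Blocks other than $j-1$ and $j$ leave such an $F$ unchanged, since their learners are orthogonal to the gradient.

Under block $j$, Lemma 5.2 shows that the first sweep puts a mass $\rho'\ge(1-\delta_j)\rho$ on $e_j'$. It leaves a nonpositive coordinate on $e_j$, and a coordinate in $[-5\rho/4,0]\subset[-2\rho',0]$ on $e_{j+1}$. The lemma thus applies to the second sweep, which puts a mass $\rho''\ge(1-\delta_j)\rho'$ on $e_{j+1}$ and leaves a coordinate in $[-\delta_j\rho',0]$ on $e_j'$. The result is at level $j+1$, with mass at least $(1-\delta_j)^2\rho$.

Under block $j-1$, the first sweep moves the mass to $e_{j-1}'$ and leaves a coordinate in $[-\delta_{j-1}\rho,0]$ on $e_j$. The second sweep brings it back. The result is at level $j$, with mass at least $(1-\delta_{j-1})^2\rho$.

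Start from $F_0=e_1$, which lies in the span of block $1$, and concatenate independent blocks, choosing block $j$ with probability $2^{-j}$. The number $N_j$ of blocks $j$ met while at level $j+1$ is geometric with mean $2$. Hence $\sum_j\delta_j(1+N_j)<\infty$ almost surely, and the mass at the end of every block is at least
$$\prod_{j\ge1}(1-\delta_j)^{2(1+N_j)}>0.$$
Since $C(F_t)$ is nonincreasing, its limit is positive.

Finally, the pair (type of the current block, position in the block) is an irreducible Markov chain. Block $j$ has length $O(j^8)$, so the chain has a stationary law, which gives each state of block $j$ a weight proportional to $2^{-j}$. Under this law, time $0$ is the start of a block with positive probability. Conditionally on that event, the blocks are distributed as above. ∎

## 4 Large sample properties

Algorithm 1 still uses exact expectations. We now consider a procedure that sees the distribution only through batches of fixed size. The link with Section 3 is that a tree grown on a batch belongs to a finite menu whose law does not depend on the current predictor, however the splits are chosen.

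Fix a depth $k\ge1$, a batch size $m\ge k$, and $\varepsilon\in(0,1]$. Let $V_k\subset H$ be the closed span of all trees of depth at most $k$ with cuts of the form $x^{(j)}\le a$. Given a batch $(X_i,Y_i)_{i\le m}$, a *labeling* assigns to each internal node of the complete binary tree of depth $k$ either the instruction not to cut, or a cut
$$x^{(j)}\le\big(X_i^{(j)}+X_{i'}^{(j)}\big)/2,\qquad 1\le j\le d,\quad1\le i,i'\le m.$$
There are $J=(1+dm^2)^{2^k-1}$ labelings. Each defines a partition of $\mathbb R^d$, some of whose cells may be empty.

> **Gradient Boosting Algorithm 2**
>
> 1. Set $F_0=0$. For $t=0,1,\dots$, repeat the following steps.
> 2. Draw a fresh i.i.d. batch of size $m$. With probability $\varepsilon$, choose a labeling uniformly, independently of everything else. Otherwise, choose it by any measurable rule based on the batch and the past. Call $T_t$ the resulting partition.
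> 3. Draw a second fresh batch $(X_i',Y_i')_{i\le m}$ and independent copies $U_i$ of $U$. For $A\in T_t$, let $\beta_A$ be the average of $\xi(F_t(X_i')+h_tU_i,Y_i')$ over the indices with $X_i'\in A$, or $0$ if there are none.
> 4. Set $F_{t+1}=F_t-\nu_t\sum_{A\in T_t}\beta_A\mathbf 1_A$.

The natural rule in step 2 is CART (Breiman et al., 1984), applied to the pseudo-residuals. Using separate data for the leaf values is the device known as honesty (e.g., Wager and Athey, 2018).

**Theorem 4.1.** *Assume that $\mathbf B$ holds. In either regime, let $(F_t)_t$ be defined by Algorithm 2, with deterministic nonnegative rates such that $\sum_t\nu_t=\infty$ and $\sum_t\nu_t^2L_t<\infty$. Then, almost surely,*
$$\lim_{t\to\infty}C(F_t)=\inf_{F\in V_k}C(F).$$
*If $k\ge d$, the limit is $\inf_{F\in L^2(\mu_X)}C(F)$.*

The choice $\nu_t=(t+1)^{-3/4}$ and $h_t=(t+1)^{-1/4}$ is always admissible and requires no knowledge of $L$. Nothing is assumed about $\mu_X$, no penalty is used, and neither the depth nor the batch size grows. For $k\ge d$ and the hinge or logistic loss, the error probability of the associated classifier converges almost surely to the Bayes risk, because these losses are classification calibrated (Bartlett et al., 2006).

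The theorem concerns a single pass through the data, so it complements the fixed-sample Theorem 4.1 of Biau and Cadre and does not contain it. The case $\varepsilon=0$ is not covered.

*Proof of Theorem 4.1.* Let $\mathscr G_t$ be generated by the iterations before $t$, and keep the notation of Lemma 3.1. Define the continuous seminorm
$$N(v)=\Big(m\,\mathbb E\max_T\sum_{A\in T}\langle v,\mathbf 1_A\rangle^2\Big)^{1/2},\tag{5}$$
where the maximum is over the $J$ partitions attached to a random batch. By Lemma 5.3, $\{N=0\}^\perp=V_k$. This space contains all the iterates.

Condition on $\mathscr G_t$ and $T_t$. A cell $A$ of positive mass is hit by the second batch with probability $1-(1-\mu_X(A))^m$. Given the indices that hit it, the terms averaged in $\beta_A$ have mean $\langle u_t,\mathbf 1_A\rangle/\mu_X(A)$. Therefore
$$\mathbb E(D_{t+1}\mid\mathscr G_t,T_t)=-\nu_t\Gamma_tu_t,\qquad\Gamma_tv=\sum_{A\in T_t}c_A\langle v,\mathbf 1_A\rangle\mathbf 1_A,$$
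where $c_A=(1-(1-\mu_X(A))^m)/\mu_X(A)\in[1,m]$ and null cells are omitted. Jensen's inequality in each cell, followed by Lemma 5.1, gives
$$\mathbb E_t\|D_{t+1}\|^2\le\nu_t^2\,\mathbb E_t\,\xi(F_t(X_1')+h_tU_1,Y_1')^2\le\kappa\nu_t^2(1+R_t).$$
Put $\gamma_t^2=\mathbb E_t\langle\Gamma_tu_t,u_t\rangle$ and $\alpha_t=\kappa L_t\nu_t^2/2$. By Lemma 5.1 again,
$$\mathbb E_t(1+R_{t+1})\le(1+\alpha_t)(1+R_t)-\nu_t\gamma_t^2,\qquad\sum_t\alpha_t<\infty.$$
As in Robbins and Siegmund (1971), $(1+R_t)/\prod_{s<t}(1+\alpha_s)$ is a nonnegative supermartingale, so $R_t$ converges almost surely. Taking expectations shows that $\sup_t\mathbb ER_t<\infty$ and $\mathbb E\sum_t\nu_t\gamma_t^2<\infty$. Since $L_t\ge L$, we have $\sum_t\nu_t^2<\infty$, and hence $\sum_t\mathbb E\|D_{t+1}\|^2<\infty$. This is condition (i) of Lemma 3.1.

The operator $\Gamma_t$ is positive, and $\mathbb E_t\langle\Gamma_tv,v\rangle\le N(v)^2$ whatever the rule in step 2. The Cauchy–Schwarz inequality thus gives (ii). Finally, given the past and the first batch, each labeling is chosen with probability at least $\varepsilon/J$. Since $c_A\ge1$,
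$$\gamma_t^2\ge\frac{\varepsilon}{mJ}N(u_t)^2.$$
So (iii) holds with a constant $\tau_t>0$, and (2) follows from $\sum_t\nu_t=\infty$. Lemmas 3.1 and 5.3 complete the proof. ∎

## 5 Some technical lemmas

**Lemma 5.1.** *In either regime, there is a constant $\kappa$ such that, for all $t$ and all $F,G\in H$, with $u=\nabla C_{h_t}(F)$,*
$$0\le C_{h_t}(F+G)-C_{h_t}(F)-\langle u,G\rangle\le\frac{L_t}2\|G\|^2,\tag{6}$$
$$C\le C_{h_{t+1}}\le C_{h_t}\le C+Lh_t,\tag{7}$$
$$\|u\|^2\le\kappa(1+C(F)).\tag{8}$$
*Under $\mathbf B$, we also have $\mathbb E\,\xi(F(X)+hU,Y)^2\le\kappa(1+C(F))$ for all $h\in[0,1]$.*

*Proof.* In the smooth regime, $\nabla C_0(F)$ is a subgradient of $C$ at $F$. It belongs to $H$ by $\mathbf A_1$ and is $L$-Lipschitz in $F$ by $\mathbf A_3$. Integration along a segment gives (6). Inequality (7) is trivial. Taking $G=-u/L$ in (6) and using $C\ge0$ gives $\|u\|^2\le2LC(F)$.

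Assume now $\mathbf B$. Omit $y$ from the notation, and let $\psi_h(x)=\mathbb E\psi(x+hU)$. For $0<h\le1$,
$$\psi_h'(x)=\frac1{2h}\int_{x-h}^{x+h}\xi(s)\,\mathrm ds,$$
which is Lipschitz with constant $L(1+2h)/(2h)\le2L/h$. The map $h\mapsto\psi_h(x)$ is even and convex, hence nondecreasing on $\mathbb R_+$. Also,
$$\psi(x+hU)\le\psi(x)+hU\xi(x+hU)\le\psi(x)+hU\xi(x)+2Lh|U|.$$
Taking expectations gives $\psi_h\le\psi+Lh$, and (7) follows.

Since $\psi_1$ is nonnegative with a $2L$-Lipschitz derivative, $(\psi_1')^2\le4L\psi_1\le4L(\psi+L)$. For $|s|\le1$, we have $|\xi(x+s)-\psi_1'(x)|\le3L$, whence
$$\xi(x+s)^2\le8L\psi(x)+26L^2.$$
This proves the last assertion and, by Jensen's inequality, (8). Inequality (6) follows by integrating the corresponding inequality for $\psi_{h_t}$. ∎

**Lemma 5.2.** *In the setting of Proposition 3.1, there exist $c$ and $n_0$, depending only on $\nu$, such that the following holds for $n\ge n_0$. Suppose that one source has coordinate $\rho>0$, the other source (if any) has a nonpositive coordinate, and the target has a coordinate in $[-2\rho,0]$. After a sweep of order $n$, the target coordinate is at least $(1-c/n)\rho$. The source coordinates have decreased by a common amount, which lies in $[\rho,(1+c/n)\rho]$.*

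*Proof.* By homogeneity, take $\rho=1$. Let $\lambda=\nu/2\in(0,1)$, and let $x$ and $z$ be the coordinates of the initially positive source and of the target. While the other source is nonpositive, a step with $f_\theta$ is
$$(x,z)\mapsto(x,z)-\lambda s\,(\sin\theta,-\cos\theta),\qquad s=x_+\sin\theta-z_+\cos\theta.$$
We shall see that $s\ge0$ at every step. The other source receives the same increments as $x$, and so remains nonpositive.

For $\theta\in[\eta,\pi/2]$, put $p=x\cos\theta+z\sin\theta$ and $q=x\sin\theta-z\cos\theta$. The step preserves $p$ and replaces $q$ by $q-\lambda s$. Suppose that $p,q>0$. Then $x=p\cos\theta+q\sin\theta>0$. If $z\ge0$, we have $s=q$. If $z<0$, we have $s=x\sin\theta\in[q\sin^2\theta,q]$. Since $\sin\eta\ge1/n$, in both cases
$$q/n^2\le s\le q.$$
Thus $q$ remains positive, and the $n^3$ steps at angle $\theta$ multiply it by at most $e^{-\lambda n}$. Passing from $\theta$ to $\theta+\eta$ replaces $(p,q)$ by
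$$(p\cos\eta-q\sin\eta,\ p\sin\eta+q\cos\eta).$$

Initially, $\theta=\eta$, $\ \cos\eta-2\sin\eta\le p\le1$, $\ q>0$, and $p^2+q^2\le5$. The quantity $p^2+q^2$ does not increase, so $q\le3e^{-\lambda n}$ after the steps at each angle. Each change of angle therefore lowers $p$ by at most $\eta^2/2+3e^{-\lambda n}$. For $n$ large, induction shows that $p$ and $q$ remain positive and that $p=1-O(1/n)$ throughout.

After the steps at angle $\pi/2$, we thus have $z=p=1-O(1/n)$ and $0<x=q\le3e^{-\lambda n}$. In the last step, $s=x\cos\eta+z\sin\eta$ is positive and of exact order $1/n$. This step subtracts $\lambda s\cos\eta$ from $x$ and $\lambda s\sin\eta$ from $z$. For $n$ large and a suitable $c$, the final values satisfy $-c/n\le x\le0$ and $z\ge1-c/n$. ∎

**Lemma 5.3.** *The seminorm (5) satisfies $\{N=0\}=V_k^\perp$. If $k\ge d$, then $V_k=H$.*

*Proof.* We start with a one-dimensional fact. Let $\sigma$ be a finite signed measure on $\mathbb R$, absolutely continuous with respect to a probability $\pi$. Suppose that $\sigma((-\infty,a])=0$ for all $a$ in a set $E$ with $\pi(E)=1$. We claim that this holds for every $a\in\mathbb R$. Indeed, given $b\in\mathbb R$, let $O$ be the union of the half-lines $(-\infty,a]$ with $a\in E$ and $a\le b$. The set $O$ is empty or is a countable increasing union of such half-lines, so $\sigma(O)=0$. The remainder $(-\infty,b]\setminus O$ does not meet $E$, and is therefore null for $\pi$ and for $\sigma$.

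The inclusion $V_k^\perp\subset\{N=0\}$ is clear. Conversely, let $N(v)=0$. The labeling without cuts shows that $\langle v,1\rangle=0$. For distinct coordinates $j_1,\dots,j_r$, with $r\le k$, put
$$\Psi(a_1,\dots,a_r)=\mathbb E\,v(X)\mathbf 1_{[X^{(j_1)}\le a_1,\dots,X^{(j_r)}\le a_r]}.$$
Since $r\le m$, the orthant with thresholds $X_1^{(j_1)},\dots,X_r^{(j_r)}$ is a cell of one of the partitions in (5). These thresholds are independent, so $\Psi$ vanishes almost everywhere for the product of the corresponding marginals of $\mu_X$. Fubini's theorem and the preceding fact, applied to one coordinate at a time, show that $\Psi$ vanishes everywhere.

The indicator of a leaf of depth at most $k$ is a linear combination of the constant $1$ and indicators of such orthants. Hence $v\in V_k^\perp$. If $k\ge d$ and $v\in V_k^\perp$, the signed measure $v\,\mathrm d\mu_X$ vanishes on all lower orthants of $\mathbb R^d$, and so $v=0$. ∎
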